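# One limit for existence and converse: a short proof of the Neyman–Pearson lemma for e-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neyman–Pearson lemma for e-values of Koning (2024) describes the e-values that maximize expected utility for an arbitrary composite hypothesis and a simple alternative. Its difficult parts are the converse and the existence of an optimizer. The original proofs of these rely on the Dunford–Pettis theorem, Sion's minimax theorem and the numéraire theorem. We derive both parts, under the original assumptions, from one elementary proposition that constructs an optimal e-value together with its likelihood ratio. The idea is that the optimality conditions become convex once a product in them is treated as a separate unknown. The classical Neyman–Pearson lemma for arbitrary composite hypotheses and the numéraire theorem follow as special cases.

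## 1. Introduction

An e-value is a random variable $\varepsilon\ge0$. It is valid for a hypothesis $H$ if
$$
\mathrm E^P[\varepsilon]\le1\quad\text{for every }P\in H.
$$
Koning (2024) ranks valid e-values by the expectation of a utility $U(\varepsilon)$ under an alternative $Q$. The choice $U(z)=z\wedge1/\alpha$ gives most powerful tests, and $U=\log$ gives log-optimal e-values.

His main result has three parts: an e-value of a certain likelihood-ratio form is optimal, an optimal e-value conversely has this form, and an optimal e-value exists. The last two parts need regularity conditions, which we recall in Section 2. The first part takes two lines to verify. The purpose of this paper is to give one short argument for the other two.

### 1.1 A convex form of the optimality conditions

Suppose for now that $Q$ has no part that is singular to $H$. The likelihood-ratio form of $\varepsilon$ then amounts to the existence of a random slope $\gamma\ge0$ such that
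$$
U(z)+\gamma\varepsilon\le U(\varepsilon)+\gamma z,
\qquad
\mathrm E^Q[\gamma\xi]\le\mathrm E^Q[\gamma\varepsilon]<\infty,
$$
for all numbers $z\ge0$ and all valid e-values $\xi$.

Approximate solutions are easy to find, and suitable convex combinations of them converge. The obstacle is that convex combinations do not respect the product $\gamma\varepsilon$. We therefore replace the product by a third unknown $r\ge0$:
$$
U(z)+r\le U(\varepsilon)+\gamma z,
\qquad
\mathrm E^Q[\gamma\xi]\le\mathrm E^Q[r]<\infty.
$$
For concave $U$, *these conditions are convex in $(\varepsilon,\gamma,r)$*. They are also equivalent to the original ones. Indeed, $z=\varepsilon$ gives $r\le\gamma\varepsilon$, after which $\xi=\varepsilon$ forces $r=\gamma\varepsilon$.

The expected utility itself does not occur in these conditions. It is therefore harmless if its maximum is infinite.

### 1.2 Contributions

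Koning (2024) treats the converse and existence separately. For the converse, he shows that a set of relative supergradients is weakly compact, selects one of them by Sion's minimax theorem, and then removes a restriction to bounded directions. For existence under logarithmic growth, he builds a benchmark from the numéraire theorem of Larsson, Ramdas and Ruf (2025), proves uniform integrability relative to it, and applies a general existence theorem.

We replace both arguments, including the proof of the numéraire theorem, by Proposition 2. Applied to $U$, it gives existence. Applied to a capped, piecewise linear approximation of $U$ at a given optimizer, it gives the converse. Its proof uses only the convergence theorems of integration and the completeness of $L^2$. No weak topology, separation theorem or minimax theorem is needed.

The argument also gives slightly more: under logarithmic growth, the converse requires neither monotonicity nor an integrability condition.

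Three short steps are essentially those of Koning (2024), and we include them to be self-contained. They are the verification inequality, the passage from optimality to a first-order condition, and existence under uniform integrability.

### 1.3 Related literature

The closest argument is that of Larsson, Ramdas and Ruf (2025, Lemmas 2.9 and 2.10) for log utility. They maximize bounded approximations of the logarithm and take limits of convex combinations in the first-order conditions. We borrow this outline. Their limit step uses that the approximations have convex derivatives. The unknown $r$ makes this unnecessary, and so admits the kinked utilities that the converse and the classical lemma require.

Pairs $(\varepsilon,\gamma)$ are familiar in mathematical finance as primal and dual optimizers. See Kramkov and Schachermayer (1999) for smooth utilities, Bouchard, Touzi and Zeghal (2004) for nonsmooth ones and Mostovyi (2015) for state-dependent ones. These works proceed through a dual problem and assume that its value, or that of the primal problem, is finite. Cvitanić and Karatzas (2001) brought such methods to the testing of dominated hypotheses.

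Our tools are classical. Quadratic regularization is due to Moreau (1965), and McShane (1973) obtains Lagrange multipliers from a quadratic penalty. Bouchard, Touzi and Zeghal (2004) use quadratic inf-convolution in utility maximization, and their Lemma 5.4 also carries a nonlinear term along as an extra coordinate in convex combinations. Lemma 2 and the idea of its proof come from Delbaen and Schachermayer (1994, Lemma A1.1).

Among recent work, Tabri (2026) gives a new proof of the classical lemma for a simple hypothesis, and Ram et al. (2026) study duality for log utility with composite alternatives.

## 2. Optimality for composite hypotheses

### 2.1 Background

Let $H$ be any set of probability measures on a measurable space $\mathcal X$, and let $\mathcal E$ be the set of valid e-values $\varepsilon:\mathcal X\to[0,\infty]$.

Following Larsson, Ramdas and Ruf (2025), call an event *negligible* if it is null under every $P\in H$. Let $Q_a$ be the restriction of $Q$ to the complement of a negligible event of maximal $Q$-probability. Every negligible event is then $Q_a$-null. The *effective hypothesis* $H^{\mathrm{eff}}$ consists of the non-negative measures $P$ with $\mathrm E^P[\varepsilon]\le1$ for all $\varepsilon\in\mathcal E$.

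Unless another measure is named, $\mathrm E$, "integrable" and "a.s." refer to $Q_a$. We use the following properties of $\mathcal E$:

- It is convex and contains $1$.
- It contains every e-value that lies below one of its members.
- It is closed under pointwise $\liminf$ of sequences, by Fatou's lemma.
- Its members are a.s. finite, because $\{\varepsilon=\infty\}$ is negligible.

**Definition 1.** Let $U:[0,\infty]\to[-\infty,\infty]$ be measurable, and let $\varepsilon^*\in\mathcal E$ be such that $U(\varepsilon^*)$ is a.s. finite.

We call $\varepsilon^*$ *$U$-optimal* if $\mathrm E[U(\varepsilon^*)-U(\varepsilon)]$ is well-defined and non-negative for every $\varepsilon\in\mathcal E$.

We say that $\varepsilon^*$ has *likelihood-ratio form* if there are $\lambda^*\in[0,\infty)$ and $P^*\in H^{\mathrm{eff}}$ with $P^*\ll Q_a$ such that
$$
\varepsilon^*\in\operatorname*{arg\,max}_{z\in[0,\infty)}\Big\{U(z)-\lambda^*\frac{dP^*}{dQ_a}z\Big\}\ \text{ a.s.},
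\qquad
\lambda^*\big(1-\mathrm E^{P^*}[\varepsilon^*]\big)=0. \tag{1}
$$

Here an expectation is well-defined if the integrand a.s. avoids $\infty-\infty$ and its positive or negative part is integrable. Finiteness of $U(\varepsilon^*)$ is no additional demand on an optimizer, as the choice $\varepsilon=\varepsilon^*$ shows.

### 2.2 The lemma and its converse

For concave $U$, write $U'_-$ and $U'_+$ for its one-sided derivatives. Given $\varepsilon^*$, define
$$
D(z):=\lim_{t\downarrow0}\frac{U(\varepsilon^*+t(z-\varepsilon^*))-U(\varepsilon^*)}{t}.
$$
This random function vanishes at $\varepsilon^*$. It has slope $U'_-(\varepsilon^*)$ to the left of $\varepsilon^*$ and slope $U'_+(\varepsilon^*)$ to the right.

Theorem 1 collects Theorem 3, Proposition 5 and Corollary 3 of Koning (2024). All proofs are in the appendix.

**Theorem 1** (Neyman–Pearson lemma for e-values). *Let $U$ be measurable, and let $\varepsilon^*\in\mathcal E$ be such that $U(\varepsilon^*)$ is a.s. finite.*

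*(a) If $\varepsilon^*$ has likelihood-ratio form, then it is $U$-optimal.*

*(b) Let $U$ be concave, non-decreasing and finite on $(0,\infty)$. Then $\varepsilon^*$ has likelihood-ratio form if*
$$
D(\varepsilon)\text{ is integrable and }\mathrm E[D(\varepsilon)]\le0\quad\text{for every }\varepsilon\in\mathcal E. \tag{2}
$$
*Condition (2) holds whenever $\varepsilon^*$ is $U$-optimal and*
$$
\mathrm E[U(\varepsilon^*)-U(a\varepsilon^*)]<\infty\quad\text{for some }a\in(0,1). \tag{3}
$$

### 2.3 Existence

The existence claims in Theorem 2 are Corollary 4 and Theorem 4 of Koning (2024). The last sentence of (a) is the addition announced in Section 1.2.

**Theorem 2** (Existence). *Let $U$ be concave and upper semicontinuous.*

*(a) Suppose that $U$ is finite on $(0,\infty)$ and that, for some $K\ge0$,*
$$
U(z)-U(y)\le K\log(z/y)\quad\text{for }1\le y\le z<\infty. \tag{4}
$$
*Then a $U$-optimal e-value exists for every pair $(H,Q)$. All $U$-optimal e-values have likelihood-ratio form, with a common pair $(\lambda^*,P^*)$.*

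*(b) Let $\varepsilon_0\in\mathcal E$ be such that $U(\varepsilon_0)$ is a.s. finite and $J(\varepsilon):=\mathrm E[U(\varepsilon)-U(\varepsilon_0)]$ is well-defined on $\mathcal E$. Put $\mathcal C:=\{\varepsilon\in\mathcal E:J(\varepsilon)\ge0\}$. If the family $\{[U(\varepsilon)-U(\varepsilon_0)]^+:\varepsilon\in\mathcal C\}$ is uniformly integrable, then a $U$-optimal e-value exists.*

*This family is uniformly integrable if $U$ is finite on $(0,\infty)$, $\limsup_{z\to\infty}U(z)/z\le0$, $U(\varepsilon_0)$ is integrable and $\sup_{\varepsilon\in\mathcal C}\mathrm E[\varepsilon]<\infty$.*

### 2.4 Simple hypotheses

For $H=\{P\}$, the lemma can be written in terms of $\ell:=dQ_a/dP$, and its converse does not need (3) (Koning, 2024, Theorem 1 and Proposition 2). We cover this version by the classical exchange argument, which moves evidence from outcomes with low marginal utility to outcomes with high marginal utility. Products with $\ell$ are read as zero where $\ell=0$.

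**Proposition 1** (Simple hypothesis). *Let $H=\{P\}$, and let $U$ and $\varepsilon^*$ be as in Definition 1. If, for some $\lambda\in[0,\infty)$,*
$$
\varepsilon^*\in\operatorname*{arg\,max}_{z\in[0,\infty)}\{\ell\,U(z)-\lambda z\}\ \ P\text{-a.s.},
\qquad
\lambda\big(1-\mathrm E^P[\varepsilon^*]\big)=0, \tag{5}
$$
*then $\varepsilon^*$ is $U$-optimal. The converse holds if $U$ is concave, non-decreasing and finite on $(0,\infty)$.*

## 3. From utilities to supporting slopes

To treat existence and the converse together, we let the utility depend on the data. A *random utility* is a jointly measurable map $u:\mathcal X\times[0,\infty)\to[-\infty,\infty]$. We omit its first argument.

**Definition 2.** A random variable $\gamma:\mathcal X\to[0,\infty)$ *supports* $\varepsilon^*\in\mathcal E$ for $u$ if $u(\varepsilon^*)$ is a.s. finite and
$$
\text{a.s.,}\quad u(z)\le u(\varepsilon^*)+\gamma(z-\varepsilon^*)\quad\text{for all }z\in[0,\infty), \tag{6}
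$$
$$
\mathrm E[\gamma\xi]\le\mathrm E[\gamma\varepsilon^*]<\infty\quad\text{for all }\xi\in\mathcal E. \tag{7}
$$

Lemma 1 shows that this restates the likelihood-ratio form. It also shows that a slope that supports one optimizer supports all of them, which is why an existence result can prove a converse.

**Lemma 1** (Verification).

*(a) A valid e-value has likelihood-ratio form if and only if some $\gamma$ supports it for $U$.*

*(b) Suppose that $\gamma$ supports $\varepsilon^*$ for $u$, and let $\varepsilon\in\mathcal E$. Then $\mathrm E[u(\varepsilon^*)-u(\varepsilon)]$ is well-defined and non-negative. If it is zero, then $\gamma$ also supports $\varepsilon$ for $u$.*

The work is in the next result.

**Proposition 2** (Existence of a supported e-value). *Let $u$ be a random utility that, for every $x\in\mathcal X$, is concave, non-decreasing, upper semicontinuous and finite on $(0,\infty)$. Suppose that for every $\eta>0$ there is an integrable $R_\eta:\mathcal X\to[0,\infty)$ with*
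$$
z\,u'_-(z)\le R_\eta\quad\text{for all }z\ge\eta. \tag{8}
$$
*Then some $\gamma$ supports some $\varepsilon^*\in\mathcal E$ for $u$.*

## 4. Applications to utility functions

### 4.1 Neyman–Pearson utility

A test $\tau:\mathcal X\to[0,1]$ is valid at level $\alpha$ exactly when $\tau/\alpha\in\mathcal E$. The following is therefore the classical lemma for an arbitrary composite hypothesis (Koning, 2024, Corollary 6).

**Corollary 1.** *Let $U(z)=z\wedge1/\alpha$ with $\alpha\in(0,1)$. A $U$-optimal e-value with values in $[0,1/\alpha]$ exists. A valid e-value $\varepsilon^*$ with values in this interval is $U$-optimal if and only if there are $\lambda^*\in[0,\infty)$ and $P^*\in H^{\mathrm{eff}}$ with $P^*\ll Q_a$ such that $\lambda^*(1-\mathrm E^{P^*}[\varepsilon^*])=0$ and, a.s.,*
$$
\varepsilon^*=\begin{cases}1/\alpha&\text{if }\lambda^*\,dP^*/dQ_a<1,\\0&\text{if }\lambda^*\,dP^*/dQ_a>1.\end{cases}
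$$

### 4.2 Log utility

The existence of the numéraire (Larsson, Ramdas and Ruf, 2025) is an input to the original proof of Theorem 2(a). Here it is a consequence.

**Corollary 2.** *There is an a.s. positive $\varepsilon^*\in\mathcal E$ with $\mathrm E[\varepsilon/\varepsilon^*]\le Q_a(\mathcal X)$ for every $\varepsilon\in\mathcal E$. It is the a.s. unique log-optimal e-value.*

## 5. Discussion

The hypothesis enters the proof of Proposition 2 only through the four properties of $\mathcal E$ listed in Section 2.1. The proposition therefore also holds for any subclass of e-values with these properties.

The alternative plays a larger role, since all limits are taken almost surely under the single measure $Q_a$. Our argument does not address composite alternatives.

## Appendix A: Proofs

We first prove the results of Section 3, and then deduce the others from them.

### A.1 Proof of Lemma 1

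*Part (a).* Given (1), put $\gamma:=\lambda^*\,dP^*/dQ_a$. Then (6) is the pointwise condition in (1), and $\mathrm E[\gamma\xi]\le\lambda^*=\mathrm E[\gamma\varepsilon^*]$ for every $\xi\in\mathcal E$.

Conversely, given $\gamma$, put $\lambda^*:=\mathrm E[\gamma\varepsilon^*]$. If $\lambda^*>0$, define $dP^*:=(\gamma/\lambda^*)\,dQ_a$, which lies in $H^{\mathrm{eff}}$ by (7). If $\lambda^*=0$, then (7) with $\xi=1$ gives $\gamma=0$ a.s., and we take $P^*:=0$. In both cases (1) holds.

*Part (b).* By (6),
$$
u(\varepsilon^*)-u(\varepsilon)\ge\gamma(\varepsilon^*-\varepsilon)\quad\text{a.s.}
$$
By (7), the right side is integrable with non-negative expectation, which proves the first claim. If the left side has expectation zero, then so does the right side, and the two agree a.s. Hence $u(\varepsilon)-\gamma\varepsilon=u(\varepsilon^*)-\gamma\varepsilon^*$ a.s. and $\mathrm E[\gamma\varepsilon]=\mathrm E[\gamma\varepsilon^*]$, so $\gamma$ supports $\varepsilon$. ∎

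### A.2 Proof of Proposition 2

We use a standard Komlós-type lemma, whose short proof we include.

**Lemma 2.** *Let $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ be non-empty convex sets of measurable maps $\mathcal X\to[0,\infty]^d$. Then there are $V_n\in\mathcal K_n$ that converge a.s. in $[0,\infty]^d$.*

*Proof.* Put $f(V):=\sum_{i=1}^d\mathrm E[e^{-V^i}]$. The numbers $m_n:=\inf_{\mathcal K_n}f$ increase to some $m\le d$. Choose $V_n\in\mathcal K_n$ with $f(V_n)\le m_n+1/n$. For $k\ge n$, the midpoint of $V_n$ and $V_k$ lies in $\mathcal K_n$, so
$$
\sum_{i=1}^d\mathrm E\Big[\big(e^{-V_n^i/2}-e^{-V_k^i/2}\big)^2\Big]
=f(V_n)+f(V_k)-2f\Big(\frac{V_n+V_k}{2}\Big)
\le2(m-m_n)+\frac2n.
$$
Thus each sequence $(e^{-V_n^i/2})_n$ is Cauchy in $L^2(Q_a)$, and a subsequence of $(V_n)$ converges a.s. Its $n$th term lies in $\mathcal K_n$, because the sets decrease. ∎

*Proof of Proposition 2.* After subtracting $u(1)$, we may assume that $u(1)=0$. Concavity and (8) then give $u(n)\le nR_1$ for $n\ge1$.

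Write $\mathcal E_n:=\{\xi\in\mathcal E:\xi\le n\}$. Let $\mathcal K_n$ be the set of triples $(\varepsilon,\gamma,r)$ of integrable maps $\mathcal X\to[0,\infty)$ such that $\varepsilon\in\mathcal E$ and
$$
u(z)+r\le u(\varepsilon+\gamma/n)+\gamma z\quad\text{for all }z\in[0,n], \tag{9}
$$
$$
\mathrm E[\gamma\xi]\le\mathrm E[r]+1/n\quad\text{for all }\xi\in\mathcal E_n, \tag{10}
$$
$$
r\le R_\eta+\eta\gamma\quad\text{for all }\eta>0. \tag{11}
$$
These sets are convex because $u$ is concave. They decrease in $n$ because $u$ is non-decreasing. We show that they are non-empty, and then pass to the limit.

*The sets are non-empty.* For $\varepsilon\in\mathcal E_n$ and measurable $\zeta:\mathcal X\to[0,n]$, put
$$
F(\varepsilon,\zeta):=\mathrm E\Big[u(\zeta)-\frac n2(\zeta-\varepsilon)^2\Big].
$$
Since $F(1,1)=0$ and $F\le n\,\mathrm E[R_1]$, the supremum of $F$ is finite. Choose $(\varepsilon,\zeta)$ within $\delta:=n^{-5}/2$ of it.

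The function $g(z):=u(z)-\frac n2(z-\varepsilon)^2$ is upper semicontinuous and strictly concave, so it has a unique maximizer on $[0,n]$. This maximizer is measurable, since it is less than $c\in(0,n]$ exactly when $g(q)>g(c)$ for some rational $q\in(0,c)$. We replace $\zeta$ by it, which can only increase $F$. Then $\zeta\ge\varepsilon$, because $u$ is non-decreasing. Define the bounded non-negative variables
$$
\gamma:=n(\zeta-\varepsilon),\qquad r:=\gamma\zeta.
$$

Let $z\in[0,n]$ and $t\in(0,1]$. Concavity of $u$ and $g(\zeta+t(z-\zeta))\le g(\zeta)$ give
$$
u(z)-u(\zeta)\le\gamma(z-\zeta)+\frac{nt}2(z-\zeta)^2.
$$
Letting $t\downarrow0$ yields $u(z)\le u(\zeta)+\gamma(z-\zeta)$. This is (9), since $\zeta=\varepsilon+\gamma/n$. It also shows that $\gamma\le u'_-(\zeta)$ where $\zeta>0$. Hence $r\le R_\eta$ where $\zeta\ge\eta$, while $r\le\eta\gamma$ elsewhere. This proves (11).

Next, let $\xi\in\mathcal E_n$ and $t:=n^{-4}$. Expanding the square gives
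$$
\delta\ge F(\varepsilon+t(\xi-\varepsilon),\zeta)-F(\varepsilon,\zeta)
\ge t\,\mathrm E[\gamma(\xi-\varepsilon)]-\frac{t^2n^3}2.
$$
Therefore $\mathrm E[\gamma\xi]\le\mathrm E[\gamma\varepsilon]+1/n$. As $\gamma\varepsilon\le r$, this proves (10). Thus $(\varepsilon,\gamma,r)\in\mathcal K_n$.

*Passing to the limit.* By Lemma 2, there are $(\varepsilon_n,\gamma_n,r_n)\in\mathcal K_n$ that converge a.s. to some $(\varepsilon^*,\gamma,r)$. We take $\varepsilon^*:=\liminf_n\varepsilon_n$ everywhere, so that $\varepsilon^*\in\mathcal E$.

Combining (10) for $\xi=1$ with (11) for $\eta=1/2$ gives
$$
\mathrm E[\gamma_n]\le C:=2\,\mathrm E[R_{1/2}]+2.
$$
Hence $\gamma$ is integrable by Fatou's lemma, and $r$ is integrable by (11). We may take both to be finite everywhere. By upper semicontinuity, (9) yields that, a.s.,
$$
u(z)+r\le u(\varepsilon^*)+\gamma z\quad\text{for all }z\in[0,\infty). \tag{12}
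$$

By (11), $r_n\le(r_n\wedge R_\eta)+\eta\gamma_n$. Dominated convergence therefore gives $\limsup_n\mathrm E[r_n]\le\mathrm E[r]+\eta C$ for every $\eta>0$. For any $\xi\in\mathcal E$, Fatou's lemma and (10) now yield
$$
\mathrm E[\gamma\xi]\le\liminf_n\mathrm E[\gamma_n(\xi\wedge n)]\le\limsup_n\mathrm E[r_n]\le\mathrm E[r]<\infty. \tag{13}
$$

Taking $z=1$ in (12) shows that $u(\varepsilon^*)$ is a.s. finite. Taking $z=\varepsilon^*$ then shows that $r\le\gamma\varepsilon^*$ a.s. By (13) with $\xi=\varepsilon^*$, we must have $r=\gamma\varepsilon^*$ a.s. With this identity, (12) and (13) are (6) and (7). ∎

### A.3 Proof of Theorem 1

Part (a) is immediate from Lemma 1. We prove the two claims of part (b) in order.

*From (2) to the likelihood-ratio form.* The e-value $1\{\varepsilon^*=0\}$ is valid. By (2), the following variable is therefore integrable:
$$
G:=\big|D(1\{\varepsilon^*=0\})\big|=
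\begin{cases}\varepsilon^*U'_-(\varepsilon^*)&\text{if }\varepsilon^*>0,\\U'_+(0)&\text{if }\varepsilon^*=0.\end{cases}
$$
Define
$$
b:=2\varepsilon^*+1\{\varepsilon^*=0\},\qquad u(z):=D(z\wedge b).
$$
On the null set where $\varepsilon^*$, $U(\varepsilon^*)$ or $G$ is infinite, set $u$ and $G$ to zero instead. Then $u$ is finite, continuous, concave and non-decreasing, and $z\,u'_-(z)\le2G$ for all $z>0$.

By Proposition 2, some $\gamma$ supports some $\varepsilon^\circ\in\mathcal E$ for $u$. Since $u(\varepsilon^*)=0$ and $u\le D$ a.s., condition (2) gives
$$
\mathrm E[u(\varepsilon^\circ)-u(\varepsilon^*)]\le\mathrm E[D(\varepsilon^\circ)]\le0.
$$
By Lemma 1(b), $\gamma$ also supports $\varepsilon^*$ for $u$. Together with the concavity of $U$, this gives, a.s.,
$$
U(z)-U(\varepsilon^*)\le D(z)=u(z)\le\gamma(z-\varepsilon^*)\quad\text{for all }z\in[0,b].
$$
As $b>\varepsilon^*$, the concave function $z\mapsto U(z)-\gamma z$ on $[0,\infty)$ has a local, and hence global, maximum at $\varepsilon^*$. So $\gamma$ supports $\varepsilon^*$ for $U$, and Lemma 1(a) applies.

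*From optimality and (3) to (2).* For $\varepsilon\in\mathcal E$ and $t\in(0,1)$, put
$$
\Delta_t:=\frac{U((1-t)\varepsilon^*+t\varepsilon)-U(\varepsilon^*)}{t}.
$$
Optimality gives $\mathrm E[\Delta_t]\le0$, and concavity gives $\Delta_t\uparrow D(\varepsilon)$ as $t\downarrow0$. By monotonicity of $U$, we have $\Delta_{1-a}\ge(U(a\varepsilon^*)-U(\varepsilon^*))/(1-a)$, and this lower bound is integrable by (3). Monotone convergence gives (2). ∎

### A.4 Proof of Theorem 2

*Part (a).* By Lemma 1, it suffices to find one valid e-value that is supported for $U$.

Suppose that $U$ is non-decreasing on $[0,\infty)$. By (4), $zU'_-(z)\le K$ for $z>1$. By concavity, $zU'_-(z)\le U'_-(\eta)$ for $\eta\le z\le1$. So Proposition 2 applies to $u=U$.

Otherwise, concavity gives $U(z)\to-\infty$ as $z\to\infty$, so $U$ attains its maximum over $[0,\infty)$ at some point $m$. Proposition 2 applies to $u(z):=U(z\wedge m)$ with $R_\eta=m\,u'_-(\eta)$, and gives a pair $(\varepsilon^*,\gamma)$. By Lemma 1(b), $\gamma$ supports $\varepsilon^*\wedge m$ for $u$. Since $U\le u$ with equality on $[0,m]$, it also supports $\varepsilon^*\wedge m$ for $U$.

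*Part (b).* We have $J(\varepsilon_0)=0$, so $s:=\sup_{\mathcal E}J$ is non-negative. It is finite by uniform integrability. The sets $\{\varepsilon\in\mathcal C:J(\varepsilon)\ge s-1/n\}$ are non-empty, convex and decreasing. Lemma 2 gives members $\varepsilon_n$ of these sets that converge a.s. to $\varepsilon^*:=\liminf_n\varepsilon_n\in\mathcal E$.

Upper semicontinuity and the reverse Fatou lemma for uniformly integrable positive parts give $J(\varepsilon^*)\ge\limsup_nJ(\varepsilon_n)=s$. Hence $J(\varepsilon^*)=s$, and $U(\varepsilon^*)-U(\varepsilon_0)$ is integrable. For every $\varepsilon\in\mathcal E$, the expectation $\mathrm E[U(\varepsilon^*)-U(\varepsilon)]$ is therefore well-defined and equals $s-J(\varepsilon)\ge0$.

Under the conditions of the last claim, for every $\eta>0$ there is a constant $c_\eta\ge0$ with $U(z)\le c_\eta+\eta z$ on $[0,\infty)$. Thus
$$
[U(\varepsilon)-U(\varepsilon_0)]^+\le c_\eta+|U(\varepsilon_0)|+\eta\varepsilon.
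$$
The first two terms form a fixed integrable variable. The expectation of the third tends to zero with $\eta$, uniformly on $\mathcal C$. This proves uniform integrability. ∎

### A.5 Proof of Proposition 1

*Sufficiency.* Condition (5) forces $\lambda\varepsilon^*=0$, $P$-a.s. on $\{\ell=0\}$. Put $\gamma:=\lambda/\ell$ on $\{\ell>0\}$ and $\gamma:=0$ elsewhere. Then (6) holds for $U$, and $\mathrm E[\gamma\xi]\le\lambda=\mathrm E[\gamma\varepsilon^*]$ for all $\xi\in\mathcal E$. So Lemma 1(b) applies.

*Necessity.* Put $g_+:=\ell\,U'_+(\varepsilon^*)$ and, where $\varepsilon^*>0$, put $g_-:=\ell\,U'_-(\varepsilon^*)$. The pointwise condition in (5) says that, $P$-a.s., $g_+\le\lambda$, and $\lambda\le g_-$ on $\{\varepsilon^*>0\}$.

Let $\lambda:=\operatorname{ess\,sup}_Pg_+\in[0,\infty]$. If $\lambda=0$, we are done. If $\lambda>0$, then $\mathrm E^P[\varepsilon^*]=1$, since otherwise adding a small constant to $\varepsilon^*$ would be a strict improvement. In particular $P(\varepsilon^*>0)>0$. It remains to show that $\lambda\le g_-$, $P$-a.s. on $\{\varepsilon^*>0\}$, which also makes $\lambda$ finite.

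If this fails, then for some $c\in(0,\lambda)$ and some small $t>0$, both
$$
A:=\{\ell\,[U(\varepsilon^*+t)-U(\varepsilon^*)]>ct\},
\qquad
B:=\{\varepsilon^*>t,\ \ell\,[U(\varepsilon^*)-U(\varepsilon^*-t)]<ct\}
$$
have positive $P$-probability. They are disjoint by concavity. The e-value
$$
\varepsilon:=\varepsilon^*+tP(B)1_A-tP(A)1_B
$$
has the same $P$-expectation as $\varepsilon^*$, so it is valid. By concavity, $\ell\,[U(\varepsilon)-U(\varepsilon^*)]\ge c(\varepsilon-\varepsilon^*)$, with strict inequality on $A\cup B$. Integrating with respect to $P$ gives $\mathrm E[U(\varepsilon)-U(\varepsilon^*)]>0$, which contradicts optimality. ∎

### A.6 Proof of Corollaries 1 and 2

The utility $z\wedge1/\alpha$ satisfies (4) with $K=1/\alpha$. Capping an e-value at $1/\alpha$ preserves its validity and its utility. For $\gamma\ge0$, the maximizers of $(z\wedge1/\alpha)-\gamma z$ that lie in $[0,1/\alpha]$ are $1/\alpha$ if $\gamma<1$, the whole interval if $\gamma=1$, and $0$ if $\gamma>1$. Corollary 1 now follows from Theorems 1(a) and 2(a).

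The logarithm satisfies (4) with $K=1$. By Theorem 2(a) and Lemma 1(a), log-optimal e-values exist and are all supported by one slope $\gamma$. For each such e-value $\varepsilon^*$, finiteness of $\log\varepsilon^*$ and (6) force $\varepsilon^*>0$ and $\gamma=1/\varepsilon^*$ a.s. This gives uniqueness, and (7) becomes the inequality in Corollary 2. ∎
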